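\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{lm}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{tm}{{\sc Theorem}}
\newtheorem{df}{{\sc Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\large{\bf Reduced-Form Auctions without Lotteries:\\ Dominant Strategies with 24 or More Independent Atomless Bidders}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study auctions in which the bids alone determine the winner and truthful bidding is a dominant strategy. Which interim winning probabilities can such auctions generate? We consider one object and buyers with independent, atomless, one-dimensional types. We prove that with at least 24 buyers, every Bayesian incentive compatible auction has the same reduced form, almost everywhere, as a deterministic dominant strategy auction. In this setting Border's inequalities therefore characterize the reduced forms of such auctions, and their belief-based version characterizes the buyers' joint posterior beliefs. The equivalence fails with two or three buyers. With three buyers, every fraction below $3/4$ of a Bayesian incentive compatible reduced form can be implemented, and the constant is sharp. Exact equivalence for 4 to 23 buyers remains open.
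\end{abstract}

\section{Introduction}

Suppose several players are dealt independent hands, and the hands alone decide who wins. No coin is tossed, and a winner would still have won with a better hand. After looking at his hand, each player holds a belief about his chance of winning. What can these beliefs be? For instance, can every player assign probability $1/n$ to winning, whatever he holds? With two or three players this is impossible. With four it can be done. Let players 1, 2 and 3 meet in pairs, and decide each match by whether the third player's hand is above its median. A player who wins both matches wins the game. If there is no such player, player 4 wins. Every player then wins with probability $1/4$, regardless of his own hand.

In auction theory such a game is a deterministic, dominant strategy incentive compatible (DIC) auction, and the beliefs are its reduced form. \citet{LA23} characterizes the joint beliefs that auctions can generate. For independent priors he shows that DIC auctions generate the same beliefs as Bayesian incentive compatible (BIC) auctions. The DIC auctions in that result, as in the equivalence theorems of \citet{MV10} and \citet{GGKMS13}, use lotteries. With atomless types, lotteries can be removed \citep{CHLS19}, but the resulting auction need not be DIC.

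A seller has reasons to want both properties. Dominant strategies free the buyers from forecasting each other, and a deterministic outcome can be verified from the bids. The known results suggest that the two properties conflict. \citet{CHLS19} give an example in which they cannot be combined. \citet{YY25} show that with two agents and two alternatives, a mechanism is payoff equivalent to a deterministic DIC mechanism only if the two are ex post equivalent.

We show that the conflict disappears once there are enough buyers. If there is one object and at least 24 buyers with independent, atomless, one-dimensional types, then \emph{every} BIC auction has the same reduced form as a deterministic DIC auction (Theorem \ref{tm:main}). The equivalence is exact. It needs no symmetry, smoothness or regularity, and it covers auctions that sell with probability one. Under these assumptions, deterministic DIC auctions generate all the joint posterior beliefs that any auction can generate (Theorem \ref{tm:belief}). With linear payoffs and full support, they also generate the same interim payoffs, revenue and surplus as BIC mechanisms (Corollary \ref{co:pay}).

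Some lower bound on the number of buyers is needed, since the equivalence fails for two and for three buyers. For every $n\ge 3$ we give an explicit fraction, about $1-1/(en)$ for large $n$, up to which every BIC reduced form can be implemented. For three buyers this fraction is $3/4$ and cannot be improved (Theorem \ref{tm:few}). We do not settle whether exact equivalence holds for $4\le n\le 23$.

The proof develops the four-player example. Each type receives a score, and the agents meet in pairwise matches that are perturbed by the fine details of the types of a few \emph{judges}. If nobody wins all his matches, the object goes to a \emph{default winner} who is not a judge. The difficulty is that a fixed default winner will not do in general, because the low types of every buyer may have to win very rarely. So the judges must change with the bids. A buyer who stops being a judge then gains winning probability, and this gain must not exceed what the target reduced form allows. We show how to place the changes so that it never does. A fixed point argument then finds the scores.

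Section 2 states the main result and its implications. Section 3 gives the construction. Section 4 treats small numbers of buyers, and Section 5 discusses the literature. Three lemmas are proved in the Appendix.

\section{An Auction Model}

There is one object, a seller called agent $0$, and a set $N=\{1,\dots,n\}$ of buyers. Buyer $i$ has a type $t_i\in[0,1]$ with distribution $\mu_i$. Throughout the paper, the prior $\mu=\mu_1\times\dots\times\mu_n$ is independent and each $\mu_i$ is atomless.

An auction is a measurable function $a:[0,1]^n\to\Delta(N\cup\{0\})$, where $a_0$ is the probability that the seller keeps the object. Its reduced form is
\[
Q_i(t_i)=\int a_i(t_i,t_{-i})\,d\mu_{-i}(t_{-i}),\qquad i\in N .
\]
We identify reduced forms that agree almost everywhere. The number $Q_i(t_i)$ is also buyer $i$'s posterior belief that he wins.

\begin{df}
An auction is BIC if $Q_i$ is nondecreasing for every buyer $i$. It is DIC if $a_i(\cdot,t_{-i})$ is nondecreasing for every buyer $i$ and every $t_{-i}$. It is deterministic if each $a_i$ takes only the values $0$ and $1$.
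\end{df}

We use Border's theorem in the following form \citep{BO91,MI11,CKM13}. Nondecreasing functions $Q_i:[0,1]\to[0,1]$ are the reduced form of some auction if and only if
\begin{equation}\label{eq:border}
\sum_{i\in N}\int_{(c_i,1]}Q_i\,d\mu_i\le 1-\prod_{i\in N}\mu_i([0,c_i])\qquad\text{for all }c\in[0,1]^n .
\end{equation}

\subsection{Main Result}

\begin{tm}\label{tm:main}
Let $n\ge 24$ and let the types be independent and atomless. Functions $Q_i:[0,1]\to[0,1]$ are the reduced form of a deterministic DIC auction if and only if, up to null sets, they are nondecreasing and satisfy \eqref{eq:border}. In particular, every BIC auction has the same reduced form as a deterministic DIC auction.
\end{tm}

The proof is in Section 3. We first give two implications.

\subsection{Implications of Theorem \ref{tm:main}}

\noindent{\bf 1. Joint posterior beliefs.} Following \citet{LA23}, say that an auction generates $\nu\in\Delta([0,1]^n)$ if $\nu$ is the distribution of $(Q_1(t_1),\dots,Q_n(t_n))$. His belief-based inequalities remain sufficient when lotteries are ruled out.

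\begin{tm}\label{tm:belief}
Let $n\ge24$ and fix an independent prior with atomless marginals. Then $\nu$ is generated by a deterministic DIC auction if and only if $\nu$ is the product of its marginals $\nu_i$ and
\begin{equation}\label{eq:star}
\sum_{i\in N}\int_{C_i}x\,d\nu_i(x)\le 1-\prod_{i\in N}\bigl(1-\nu_i(C_i)\bigr)
\end{equation}
for all Borel sets $C_i\subseteq[0,1]$. The object is sold with probability $\sum_i\int x\,d\nu_i(x)$.
\end{tm}

\begin{proof}
{\bf Only If.} Each belief is a function of one type, so the beliefs are independent. The left side of \eqref{eq:star} is the probability that some buyer $i$ wins with a belief in $C_i$. The right side is the probability that some buyer $i$ has a belief in $C_i$.

{\bf If.} Measure types by their quantiles and let $Q_i$ be the quantile function of $\nu_i$. Both sides of \eqref{eq:border} are affine in $c_i$ on any interval where $Q_i$ is constant. So it suffices to check those $c$ with no coordinate in the interior of such an interval. For these, $(c_i,1]$ equals some $Q_i^{-1}(C_i)$ up to a null set, and \eqref{eq:border} follows from \eqref{eq:star}. Now apply Theorem \ref{tm:main}.
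\end{proof}

\noindent{\bf 2. Equivalence of mechanisms.} Suppose buyer $i$'s payoff is $t_ia_i-p_i$, where $p_i$ is his payment.

\begin{corollary}\label{co:pay}
Let $n\ge 24$ and let the types be independent and atomless with support $[0,1]$. For every Bayesian incentive compatible mechanism there is a deterministic dominant strategy mechanism with the same interim payoff for every type, the same expected revenue and the same expected surplus. If the first is interim individually rational, the second is ex post individually rational.
\end{corollary}

\begin{proof}
The interim payoffs of the given mechanism are $U_i(t_i)=U_i(0)+\int_0^{t_i}Q_i(s)\,ds$, with $Q_i$ nondecreasing \citep{MY81}. Take $a$ from Theorem \ref{tm:main} and set
\[
p_i(t)=t_ia_i(t)-\int_0^{t_i}a_i(s,t_{-i})\,ds-U_i(0).
\]
Truthful reporting is then dominant, and the ex post payoff is at least $U_i(0)$. The two reduced forms are nondecreasing and agree on a dense set, hence outside a countable set. So interim payoffs and expected surplus agree, and therefore expected revenue agrees.
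\end{proof}

\section{The Construction}

We make three normalizations. First, we replace types by their quantiles, so that they are uniform on $(0,1)$. This is harmless because the quantile is a nondecreasing function of the type and determines it almost surely.

Second, we may discard countably many types of each buyer. Given a deterministic DIC auction on the retained types, let buyer $i$ win at $t$ if all types in $t_{-i}$ are retained and he wins at $(s,t_{-i})$ for some retained $s\le t_i$. Let the seller keep the object if no buyer wins. This extension is deterministic and DIC.

Third, we treat the seller as one more agent. She has a dummy uniform type $t_0$, on which no outcome is allowed to depend. The constant $Q_0$ is the probability that she keeps the object. Sums and products below run over all agents unless stated otherwise.

\subsection{Scores}

A \emph{cut} is a vector $c\in\{0,1\}\times[0,1]^n$. Agent $i$ is \emph{high} if $t_i>c_i$ and \emph{low} otherwise. Let $H_c$ be the event that some agent is high. The slack of the cut is
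\[
\sigma(c)=1-\prod_i c_i-\sum_i\int_{c_i}^1Q_i(s)\,ds .
\]
In any auction with reduced form $Q$,
\begin{equation}\label{eq:slack}
\sigma(c)=\Pr[H_c\text{ occurs and a low agent wins}].
\end{equation}

\begin{df}
An irreducible problem consists of a cut $b\ne(1,\dots,1)$ and nondecreasing functions $Q_i:(b_i,1)\to[0,1]$, with $Q_0$ constant, such that $\sigma(b)=0$ and $\sigma(c)>0$ for every proper cut $c$. A cut $c$ is proper if $c\ge b$ and $c$ is neither $b$ nor $(1,\dots,1)$.
\end{df}

In such a problem agent $i$ is \emph{active} if $t_i>b_i$. A \emph{rule} gives the object, possibly at random, to an active agent whenever there is one. It \emph{solves} the problem if its reduced form on active types is $Q$. A deterministic rule is \emph{monotone} if a winning buyer who raises his type still wins.

\begin{lm}\label{lm:reduce}
If every irreducible problem with $n$ buyers is solved by a deterministic monotone rule, then every BIC auction with $n$ buyers has the same reduced form as a deterministic DIC auction.
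\end{lm}

Fix an irreducible problem. A \emph{score profile} $w$ consists of nondecreasing functions $w_i:(b_i,1)\to\mathbb R$, with $w_0$ constant. Inactive types have score $-\infty$. The next lemma says when scores can be tuned to give $Q$ exactly.

\begin{lm}\label{lm:fix}
Suppose each score profile $w$ is assigned a rule, with reduced form $F^w$, and the following conditions hold.
\begin{itemize}
\item[(C1)] Adding a common constant to all scores does not change $F^w$. If $w^k\to w$ almost everywhere, then $F^{w^k}\to F^w$ in $L^1$.
\item[(C2)] $Q_i-F_i^w$ is nondecreasing on every interval of active types on which $w_i$ is constant.
\item[(C3)] If $c$ is a proper cut and $w_i^k(t_i)-w_j^k(t_j)\to\infty$ for almost all high $t_i$ and low $t_j$, then under the rules assigned to $w^k$,
\[
\limsup_k\ \Pr[H_c\text{ occurs and a low agent wins}]<\sigma(c).
\]
\end{itemize}
Then the rule assigned to some score profile solves the problem.
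\end{lm}

\subsection{The tournament}

Fix $m\ge2$ and disjoint nonempty sets of buyers $P_1,\dots,P_m,P_*$, called \emph{panels}. The types of each panel member are partitioned into countably many intervals, called \emph{blocks}. At each profile, one member of each panel is its \emph{judge}. Which member this is depends only on the blocks that contain the types of that panel's members. We specify the blocks and judges later.

We first extract a random number from each judge's type. Fix $\eta\in(0,1/2)$. Split a block with endpoints $\alpha<\beta$ into the cells
\[
\bigl[\,\beta-(\beta-\alpha)(1-\eta)^k,\ \beta-(\beta-\alpha)(1-\eta)^{k+1}\bigr),\qquad k=0,1,2,\dots
\]
The \emph{coin} $\xi(s)\in[0,1)$ of a type $s$ is its relative position in its cell. The countably many types in no cell have coin $0$. The coin is uniform on each cell, hence on each block of positive length.

Write $|\cdot|$ for Lebesgue measure. Let $U$ be an upper subinterval of a block, let $I\subseteq U$ be an interval, and let $Y\subseteq[0,1)$ be a Borel set. Then
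\begin{align}
\Bigl|\,|\{s\in I:\xi(s)\in Y\}|-|I|\,|Y|\,\Bigr|&\le4\eta|U|, \label{eq:coin1}\\
|\{s\in U:\xi(s)\in Y\}|&\le |U|\,|Y|/(1-\eta). \label{eq:coin2}
\end{align}
Indeed, $I$ covers at most two cells partially, and each cell meeting $U$ has length at most $2\eta|U|$. The cells meeting $U$ have total length at most $|U|/(1-\eta)$.

Let $\xi_1,\dots,\xi_m,\xi_*$ be the coins of the judges. Fix $\delta\in(0,1/n)$ and a score profile, and write $w_i$ for $w_i(t_i)$. Every two agents play a match, as follows.
\begin{itemize}
\item If $i,j\notin P_*$, then $i$ beats $j$ when $w_i+i\delta\xi_*>w_j+j\delta\xi_*$.
\item If $i,j\in P_*$, then $i$ beats $j$ when $w_i+i\delta\xi_1>w_j+j\delta\xi_1$.
\item If $i\notin P_*$ and $j\in P_*$, then $i$ beats $j$ when $w_i>w_j+\min\{\xi_g: 1\le g\le m,\ i\notin P_g\}$.
\end{itemize}
In each case $j$ beats $i$ under the reverse strict inequality, and the smaller index wins under equality. An agent who beats all others is the \emph{champion}. If there is no champion, there is a \emph{deadlock}.

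The coins used in a match come from panels that contain neither contestant. The perturbation of the score difference is therefore independent of both contestants' types. It is also atomless and at most $1$ in absolute value. This gives three facts.
\begin{itemize}
\item[(T1)] Given $t_{-i}$, whether $i$ is the champion depends only on $w_i(t_i)$. A champion who raises his type remains the champion.
\item[(T2)] If score profiles converge almost everywhere, then almost surely the results of all matches converge to the results under the limit profile.
\item[(T3)] The champion's score is within $1$ of the highest score.
\end{itemize}

Deadlocks are rare, even conditionally on rare events. Put
\[
\omega_m=\max_{u\in[0,1]}u(1-u)^{m-1}=\frac{(m-1)^{m-1}}{m^m}.
\]
Let $\mathcal D$ denote the following data: the blocks of all panel members, and the types of all agents except the judges of $P_1,\dots,P_m$. Given $\mathcal D$, the types of these $m$ judges are independent and uniform on their blocks. We ignore the null event that a judge's block is a single point.

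\begin{lm}\label{lm:dead}
Let $\theta>\omega_m$, and let $\delta$ and $\eta$ be so small that
$\omega_m+2mn\delta+4m(n+2)\eta\le\theta$.
For every score profile, every cut $c\ge b$ and every value of $\mathcal D$,
\[
\Pr[\text{deadlock and }H_c\mid\mathcal D]\le\theta\,\Pr[H_c\mid\mathcal D].
\]
\end{lm}

\begin{proof}
Suppose first that $\xi_1,\dots,\xi_m$ are replaced by uniform variables that are independent of each other and of all types. Fix a type profile with an active agent. The matches among agents outside $P_*$ order them linearly. Let $h$ be the first in this order. He does not depend on $\xi_1,\dots,\xi_m$. The matches inside $P_*$ also give a linear order. Put
\[
u=\max_{i\notin P_*}w_i-\max_{j\in P_*}w_j .
\]
If $u$ is infinite there is a champion, so let $u$ be finite. If $\xi_g>u+n\delta$ for all $g\le m$, the first agent in $P_*$ is the champion. If $\xi_g<u-n\delta$ for some $g\le m$ with $h\notin P_g$, then $h$ is the champion.

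The probability that some $\xi_g$ is within $n\delta$ of $u$ is at most $2mn\delta$. Outside this event, a deadlock requires that $h$ belongs to a panel whose coin is below $u$, while the other $m-1$ coins are above $u$. So the probability of a deadlock is at most $\omega_m+2mn\delta$.

Now restore the true coins one at a time. When the coin of judge $J$ is restored, condition on all other types and coins. Let $U$ be the set of types in $J$'s block at which $H_c$ occurs. It is an upper subinterval of the block, possibly empty or the whole block. The $n$ matches played by $J$ do not use his coin, and their results are monotone in his type. The remaining matches depend on his type only through his coin. Hence $U$ splits into at most $n+2$ intervals, on each of which a deadlock occurs exactly when the coin lies in a fixed set.

By \eqref{eq:coin1}, restoring the coin changes the conditional probability of ``deadlock and $H_c$'' by at most $4(n+2)\eta$ times the conditional probability of $H_c$. Take expectations given $\mathcal D$ and sum over the $m$ judges.
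\end{proof}

\subsection{The default winner}

It remains to allocate the object in a deadlock. The next lemma is the central step. It chooses a winner who is never a judge, in a way that uses at most 17 times the increments of $Q$ and at most 17 times the slack of any cut.

\begin{lm}\label{lm:default}
Fix an irreducible problem with $n\ge24$ and eight disjoint panels of three buyers each. For a suitable nondecreasing version of $Q$, there are blocks, a choice of judges, and a measurable choice of an agent $d(t,\xi)$, defined for $\xi\in[0,1)$ and profiles $t$ with an active agent, with the properties below. Here $A_i(t)=|\{\xi:d(t,\xi)=i\}|$, and $Q^A$ is the reduced form of the rule $A$.
\begin{itemize}
\item[(D1)] The agent $d(t,\xi)$ is active and is not a judge. The choice does not depend on $t_0$, and it depends on the judges' types only through their blocks.
\item[(D2)] If a buyer who is not a judge raises his type, the judges do not change. If he was $d(t,\xi)$, he remains so at the same $\xi$.
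\item[(D3)] For each buyer $i$, the function $17Q_i-Q_i^A$ is nondecreasing on active types.
\item[(D4)] For each cut $c\ge b$, we have $\E\bigl[\one_{H_c}\sum_{i\text{ low}}A_i(t)\bigr]\le17\sigma(c)$.
\end{itemize}
\end{lm}

The number 24 comes from $\omega_7=6^6/7^7<0.057<1/17$. We need seven panels in addition to $P_*$.

\subsection{Proof of Theorem \ref{tm:main}}

\begin{proof}
{\bf Only If.} A DIC auction has a nondecreasing reduced form, and \eqref{eq:border} holds by Border's theorem.

{\bf If.} By Border's theorem, $Q$ is the reduced form of an auction. By Lemma \ref{lm:reduce}, it suffices to solve an arbitrary irreducible problem by a deterministic monotone rule.

Take the panels, blocks, judges and $d$ from Lemma \ref{lm:default}. Apply Lemma \ref{lm:dead} with $m=7$, $\theta=0.058$ and $\eta<0.01$, so that
\begin{equation}\label{eq:const}
17\,\theta<1-\eta .
\end{equation}
Call $d^*(t)=d(t,\xi_*)$ the \emph{default winner}. He is determined by $\mathcal D$ and does not depend on the score profile. Given all blocks and the types of all agents who are not judges, $\xi_*$ is uniform. So (D1) gives
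\begin{equation}\label{eq:dstar}
\Pr[d^*=i\mid t_i]=Q_i^A(t_i).
\end{equation}
Assign to each score profile $w$ the following deterministic rule:
\begin{center}
\emph{the champion wins if there is one, and otherwise the default winner wins.}
\end{center}
The winner is active by (T3) and (D1).

The rule is monotone. For a champion this is (T1). Suppose instead that buyer $i$ wins by default and raises his type. By (D1) and (D2), the judges and their coins do not change, and he remains the default winner. Only his own matches can change, and only in his favor. So no other agent becomes the champion, and he still wins.

We now verify the conditions of Lemma \ref{lm:fix}. Condition (C1) follows from (T2), since matches depend on scores only through their differences.

\emph{Condition (C2).} For the seller both functions are constant. For a buyer $i$, let $t_i<t_i'$ be active types with the same score. Write $t=(t_i,t_{-i})$ and $t'=(t_i',t_{-i})$. By (T1), he is the champion at both profiles or at neither. If $d^*(t)=i$, then $d^*(t')=i$ and all matches have the same results at $t$ and $t'$. Hence
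\[
F_i^w(t_i')-F_i^w(t_i)=\Pr[\text{deadlock at }t'\text{ and }V],
\qquad V=\{d^*(t')=i,\ d^*(t)\ne i\}.
\]
The event $V$ is determined by the data $\mathcal D$ of the profile $t'$. Indeed, the blocks determine whether $i$ is a judge at $t$. If he is, then $d^*(t)\neq i$. If he is not, the judges at $t$ and $t'$ are the same, and the data determine $d^*(t)$.

On $V$, buyer $i$ is active and is not a judge at $t'$. Lemma \ref{lm:dead} with $c=b$, followed by \eqref{eq:dstar} and (D3), gives
\[
F_i^w(t_i')-F_i^w(t_i)\le\theta\Pr[V]
=\theta\bigl(Q_i^A(t_i')-Q_i^A(t_i)\bigr)
\le17\theta\bigl(Q_i(t_i')-Q_i(t_i)\bigr).
\]
By \eqref{eq:const}, condition (C2) holds.

\emph{Condition (C3).} Let $c$ and $w^k$ be as in (C3). By (T3), the probability that $H_c$ occurs and a low agent is the champion tends to zero. The event that $d^*$ is low is determined by $\mathcal D$. So by Lemma \ref{lm:dead}, the probability that $H_c$ occurs and a low agent wins by default is at most $\theta\Pr[H_c,\ d^*\text{ low}]$.

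Condition on all blocks and on all types except that of the judge of $P_*$. Then $H_c$ says that his type lies in an upper subinterval of his block. By (D1), the event that $d^*$ is low says that his coin lies in a fixed set of measure $\sum_{i\text{ low}}A_i$. By \eqref{eq:coin2} and (D4),
\[
\theta\Pr[H_c,\ d^*\text{ low}]
\le\frac{\theta}{1-\eta}\,\E\Bigl[\one_{H_c}\sum_{i\text{ low}}A_i\Bigr]
\le\frac{17\theta}{1-\eta}\,\sigma(c)<\sigma(c).
\]
Thus (C3) holds. By Lemma \ref{lm:fix}, one of our rules solves the problem.
\end{proof}

\section{Few Buyers}

If the seller may keep the object often enough, she can serve as a fixed default winner. Panels of one buyer then suffice.

\begin{tm}\label{tm:few}
Let the types be independent and atomless.

(1) Let $n\ge3$ and $0<\kappa<1-(n-2)^{n-2}/(n-1)^{n-1}$. If $Q$ is the reduced form of a BIC auction, then $(\kappa Q_1,\dots,\kappa Q_n)$ is the reduced form of a deterministic DIC auction.

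(2) For $n=3$ the bound in (1) is $3/4$, and the conclusion of (1) fails for every $\kappa>3/4$. For $n=2$ it fails for every $\kappa>0$.
\end{tm}

\begin{proof}
(1) Consider the target $\kappa Q$, with the remaining probability assigned to the seller. Put $b_0=0$, and for each buyer let $b_i$ be the measure of $\{Q_i=0\}$. The slack of $b$ is zero. A proper cut with $c_0=0$ has slack $\kappa\sum_{i\in N}\int_{b_i}^{c_i}Q_i>0$. By \eqref{eq:border}, a proper cut with $c_0=1$ has slack at least $(1-\kappa)\Pr[H_c]>0$. So the problem is irreducible.

Let each buyer be a panel by himself, with the single block $(0,1)$, so that $m=n-1$. Apply Lemma \ref{lm:dead} with $\omega_{n-1}<\theta<1-\kappa$. Give the object to the champion, and to the seller in a deadlock. By (T1) this rule is monotone and satisfies (C2). By (T2) it satisfies (C1).

For (C3), fact (T3) shows that only deadlocks matter in the limit. If $c_0=0$, the seller is high and they contribute nothing. If $c_0=1$, they contribute at most $\theta\Pr[H_c]<\sigma(c)$. Now apply Lemma \ref{lm:fix}.

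(2) Take $Q_i\equiv1/n$ and suppose a deterministic DIC auction has reduced form $\kappa Q$. Since $a_i$ is nondecreasing in $t_i$ and its average over $t_{-i}$ is constant, the set $W_i$ on which $i$ wins does not depend on $t_i$, up to a null set. If $n=2$, then $W_1$ and $W_2$ are independent and disjoint, so $\kappa=0$.

Let $n=3$. Given $t_3$, the events $W_1$ and $W_2$ are independent and disjoint, so one of them is null. Hence the types of buyer 3 split into a set of some measure $q_3$, which contains $t_3$ almost surely on $W_1$, and its complement, which contains $t_3$ almost surely on $W_2$. The same holds cyclically for the other buyers. Therefore
\[
\Pr[W_1]\le q_3(1-q_2),\qquad \Pr[W_2]\le q_1(1-q_3),\qquad \Pr[W_3]\le q_2(1-q_1).
\]
Multiplying gives $(\kappa/3)^3\le 4^{-3}$, so $\kappa\le3/4$.
\end{proof}

\noindent Remark 1. Let $n_0$ be the least number such that the equivalence in Theorem \ref{tm:main} holds for all $n\ge n_0$. Our results show that $n_0$ exists and that $4\le n_0\le24$. We do not know its value.

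\medskip
\noindent Remark 2. The auctions constructed here need not be anonymous, and a losing bid can affect who wins. They also depend on the prior, and the scores are obtained by a nonconstructive argument.

\section{Relation to Literature}

The characterization of reduced forms is due to \citet{BO91,BO07}, with asymmetric and constrained versions in \citet{MI11} and \citet{CKM13}. \citet{LA23} reads an auction as a game of chance and turns Border's theorem into a characterization of joint posterior beliefs, in the spirit of \citet{ABST21}. His Theorems 5 and 6 treat BIC and DIC auctions that may randomize. Our Theorem \ref{tm:belief} removes the randomization when there are at least 24 buyers with independent atomless types.

\citet{GKRS91} show that monotone marginals of a $[0,1]$-valued function can be matched by a monotone function and, separately, by an indicator function. In mechanism design the first kind of result is the BIC--DIC equivalence of \citet{MV10} and \citet{GGKMS13}; see \citet{WH26} on its scope in finite environments. The second is the purification theorem of \citet{CHLS19}. Theorem \ref{tm:main} obtains both properties in a single auction.

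The closest work concerns deterministic DIC implementation directly. Besides the negative results of \citet{CHLS19} and \citet{YY25}, \citet{LRTWZZ25} study when deterministic DIC auctions can match a given revenue and welfare, and they give a deterministic analogue of Border's theorem for two bidders. The failure of equivalence for two buyers in Theorem \ref{tm:few} is thus known. For any number of bidders, \citet{AKS26} show that the extreme points of the set of monotone reduced forms are induced by deterministic score rules, so that every such reduced form comes from a \emph{mixture} of deterministic DIC auctions. This builds on \citet{MV10} and \citet{KMS21}. Our result shows that with at least 24 buyers the reduced forms of deterministic DIC auctions already fill the whole convex set.

Using other agents' reports in place of random numbers is an established idea. It appears in the derandomization of digital goods auctions by \citet{AFGHIS11}. The related principle that an agent should judge only the contests of others underlies impartial selection \citep{AFPT11,HM13} and the jury mechanisms of \citet{NP24}. The four-player example in the introduction is an impartial rule in the sense of \citet{HM13}. Our proof also borrows the ironing of \citet{MY81}, the familiar decomposition along binding Border constraints, and the argument of Riesz's rising sun lemma. Its main new ingredient is the choice of judges in Lemma \ref{lm:default}, which allows every type's winning probability to be matched exactly.

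\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lm:reduce}}

\begin{proof}
Let $a$ be an auction with nondecreasing reduced form $Q$. The cuts with zero slack form a compact set that contains $(0,\dots,0)$ and $(1,\dots,1)$. Let $\mathcal C$ be a maximal chain in this set, for the coordinatewise order. The closure of a chain is a chain, so $\mathcal C$ is compact. The map $c\mapsto\sum_ic_i$ identifies it with a compact set of real numbers.

A \emph{gap} is a pair $b<c$ of consecutive members of $\mathcal C$. There are countably many gaps. Discard the types that are coordinates of their ends. The \emph{rank} of a type $t_i$ is the least $c\in\mathcal C$ with $t_i\le c_i$. If $b<c$ is a gap, the types of agent $i$ with rank $c$ are those in $(b_i,c_i)$. If a rank $c$ is not the upper end of a gap, it is a limit of smaller members of $\mathcal C$, and only the type $t_i=c_i$ can have it. So ties at such ranks have probability zero. The seller's rank is constant and is the upper end of a gap.

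Under $a$, the winner almost surely has the highest rank. To see this, take a countable dense subset $\mathcal C_0$ of $\mathcal C$ that contains $(1,\dots,1)$ and the ends of all gaps. Every member of $\mathcal C$ is a limit from above of members of $\mathcal C_0$. So if $t_i$ has a lower rank than $t_j$, some cut in $\mathcal C_0$ makes $i$ low and $j$ high. The claim now follows from \eqref{eq:slack}.

Consider a gap $b<c$. If some $c_j=0$, then $c$ is never the highest rank. Otherwise condition on $t\le c$ and rescale each type by $1/c_i$. The conditional winning probabilities of the types with rank $c$ are
\[
\widetilde Q_i(s)=\frac{Q_i(c_is)}{\prod_{j\ne i}c_j},\qquad s\in(b_i/c_i,1).
\]
They are nondecreasing and lie in $[0,1]$. For a cut $c'$ with $b\le c'\le c$, the rescaled cut has slack
\[
\frac{\sigma(c')-\sigma(c)}{\prod_jc_j}=\frac{\sigma(c')}{\prod_jc_j}.
\]
This is zero at $c'=b$. By the maximality of $\mathcal C$, it is positive when $c'$ is neither $b$ nor $c$. So we have an irreducible problem. Choose a deterministic monotone rule that solves it.

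Define an auction as follows. If the highest rank is the upper end of a gap, use that gap's rule. Otherwise give the object to the agent of highest rank, breaking ties by index. A winner who raises his type either stays in the same gap, where the rule is monotone, or becomes the only agent of highest rank. So the auction is DIC.

A type whose rank is the upper end of a gap with all $c_j>0$ wins with probability $\widetilde Q_i(t_i/c_i)\prod_{j\ne i}c_j=Q_i(t_i)$, almost everywhere. Almost every other type wins with the probability that his rank is the highest, both in the new auction and in $a$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:fix}}

\begin{proof}
Regard profiles of functions as functions on the disjoint union $S$ of the intervals $(b_i,1)$, with Lebesgue measure. Put $R^w=Q-F^w$. Then $|R^w|\le1$. Also $\int_SR^w=0$, because $\sigma(b)=0$ and a rule allocates the object whenever some agent is active.

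\emph{Step 1: For each integer $k\ge1$ there is a score profile $w^k$ with $R^{w^k}=w^k/k$.}
For a bounded function $f$ on an interval, let $\Pi f$ be its ironing, that is, the right derivative of the greatest convex minorant of its primitive. It is nondecreasing and bounded by $\sup|f|$. Convergence of $f$ in $L^1$ gives uniform convergence of the primitives and their minorants, and hence convergence of $\Pi f$ almost everywhere.

The score profiles bounded by $k$ form a compact convex subset of $L^1(S)$. By (C1), the map $w\mapsto(k\,\Pi R_i^w)_i$ is a continuous map of this set into itself. Its seller component is constant because $R_0^w$ is constant. By Schauder's theorem it has a fixed point $w^k$.

Suppose the primitive of $R_i^{w^k}$ lies strictly above its minorant on some maximal open interval. There the minorant is the chord of the primitive, so $w_i^k$ is constant. By (C2) the primitive is convex on this interval and so lies weakly below its chord. This is a contradiction. Hence ironing changes nothing, and $R^{w^k}=w^k/k$ almost everywhere.

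\emph{Step 2: After translation, a subsequence of $w^k$ has a finite limit.}
Let $y_k$ be a median of $w^k$ on $S$, and put $v^k=w^k-y_k$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing profile $v$ with values in $[-\infty,\infty]$ and with $v_0$ constant. Each of the sets $\{v=\infty\}$ and $\{v=-\infty\}$ has at most half the measure of $S$.

The function $R^{w^k}=w^k/k$ has integral zero, so its integral over each of its upper level sets is nonnegative. Thus $\int_{\{v^k>u\}}R^{w^k}\ge0$ for all real $u$. If $\{v=u\}$ is null, it follows that $\liminf_k\int_{\{v>u\}}R^{w^k}\ge0$. Since $|R^{w^k}|\le1$, we may let $u\to\pm\infty$ and obtain
\begin{equation}\label{eq:level}
\liminf_k\int_XR^{w^k}\ge0\qquad\text{for }X=\{v=\infty\}\text{ and for }X=\{v>-\infty\}.
\end{equation}
Suppose $v$ is infinite on a set of positive measure. Then one of these two sets $X$ is, up to a null set, the set of high types of a proper cut $c$, and the sequence $w^k$ satisfies the hypothesis of (C3). By the definition of $\sigma$,
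\[
\int_XR^{w^k}=\Pr[H_c\text{ occurs and a low agent wins}]-\sigma(c),
\]
where the probability is under the rule assigned to $w^k$. So (C3) contradicts \eqref{eq:level}. Hence $v$ is finite almost everywhere, and by monotonicity it is a score profile.

\emph{Step 3: $F^v=Q$.}
Pass to a subsequence along which $y_k/k\in[-1,1]$ converges. Then $R^{v^k}=(v^k+y_k)/k$ converges almost everywhere to a constant on $S$. By (C1) it converges in $L^1$ to $R^v$. Since $\int_SR^v=0$, the constant is zero.
\end{proof}

\subsection{Proof of Lemma \ref{lm:default}}

We first represent $Q$ by a continuous lottery $G$. We then construct $A$ and compare it with $G$.

\begin{proof}
\emph{Step 1: A reference lottery.}
Partition the agents into \emph{groups}: the eight panels, and a singleton for each remaining agent. Let $x$ be a vector of scores in $[-\infty,\infty)$. In a group with a finite score, put
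\[
L_i(x)=\frac{(x_i-\tau)_+}{45},
\]
where $\tau$ is chosen so that these numbers sum to one over the group. For finite $x_i$, let $\Sigma_i=\sum_j(x_j-x_i)_+$, where $j$ runs over $i$'s group. We use three elementary facts:
\begin{equation}\label{eq:L}
L_i\ge\frac{45-\Sigma_i}{135};\qquad
L_i>0\iff\Sigma_i<45;\qquad
\frac{\partial L_i}{\partial x_i}=\frac{1-1/k}{45}\ \text{ if }L_i>0,
\end{equation}
where $k$ is the number of members with a positive share and the derivative is taken where it exists. The first follows from $45\le\Sigma_i+3(x_i-\tau)_+$. In particular, the derivative is at least $1/90$ if $0<L_i<1$, and it equals $2/135$ if all three members of a panel have positive shares.

Let $\varepsilon=10^{-5}$. The lottery $G(x)$ picks a group with probability proportional to $\exp(\varepsilon\max_jx_j)$, the maximum being taken over the group. It then picks member $i$ with probability $L_i$. This lottery is continuous in the finite scores and invariant under a common translation. Moreover $G_j(x)\le e^{\varepsilon(x_j+45-x_i)}$ for all active $i$ and $j$.

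Assign to a score profile $w$ the rule $t\mapsto G((w_i(t_i))_i)$. Condition (C1) holds by continuity. Condition (C2) holds because the reduced form of $i$ depends on $t_i$ only through his score. In (C3) the probability tends to zero. So Lemma \ref{lm:fix} gives a score profile $v$ such that
\begin{equation}\label{eq:ref}
Q_i(t_i)=\E\,G_i(v_i(t_i),x_{-i}),\qquad\text{where }x_j=v_j(t_j).
\end{equation}
We choose the version of $Q$ for which this holds at every active type. It is nondecreasing because $G_i$ is nondecreasing in $x_i$. From now on, $x_j=v_j(t_j)$. These scores are independent across agents.

\emph{Step 2: Thresholds.}
Fix a panel and label its members by the residues modulo 3. Each integer $r$ is a \emph{stage}, which belongs to member $r\bmod3$. Let $\pi_r$ be the distribution of this member's score, and put $I_r=(5r,5r+19]$. There is a threshold $z_r\in[5r,5r+11]$ such that
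\begin{equation}\label{eq:sun}
\pi_r\bigl((z_r,z_r+y]\bigr)\le\frac{y}{11}\,\pi_r(I_r)\qquad\text{for }0<y\le8 .
\end{equation}
To find it, consider the function
\[
z\mapsto\pi_r((5r,z])-\frac{z-5r}{11}\,\pi_r(I_r)
\]
on $[5r,5r+19]$. It is upper semicontinuous, vanishes at $5r$, and is nonpositive for $z\ge5r+11$. So it attains its maximum at some $z_r\le5r+11$, and this gives \eqref{eq:sun}. Note that $z_{r+3}-z_r\ge4$.

The blocks of a member are his set of inactive types and the sets of types whose score lies in $(z_{r-3},z_r]$, where $r$ runs over his stages.

\emph{Step 3: Judges and the choice of $d$.}
Suppose all three members are active. Stage $r$ \emph{fails} if the score of its member is at most $z_r$. There is a first failing stage $r$, and its member is the judge. The other two members own the stages $r-1$ and $r-2$. The \emph{margin} $y_i>0$ of each is his score minus the threshold of that stage. Define
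\[
\phi(y)=\begin{cases}\ln(y/4)&\text{if }0<y\le4,\\ y/4-1&\text{if }y\ge4.\end{cases}
\]
Write $[u]$ for the point of $[0,1]$ nearest to $u$. Give the judge the share $B=0$. For the other two members $i$ and $l$, put
\[
B_i=\Bigl[\frac{1+\phi(y_i)-\phi(y_l)}2\Bigr],\qquad B_l=1-B_i .
\]
This definition is symmetric in $i$ and $l$.

If some member is inactive, the judge is the inactive member with the smallest index, and his share is zero. The other two have $B_i=[\frac12+\frac{x_i-x_l}8]$ and $B_l=1-B_i$. A panel with no active member needs no shares. In a singleton group, $B_i=1$.

Give each group the weight $\exp(\varepsilon\max_jx_j)$, where the maximum is now over its members who are not judges. The rule $A$ picks a group with probability proportional to its weight and then picks member $i$ with probability $B_i$.

To define $d(t,\xi)$, use a fixed measurable map to split $\xi$ into two independent uniform variables $\xi',\xi''\in[0,1)$. Divide $[0,1)$ into consecutive half-open intervals, one for each group in a fixed order, with lengths proportional to the weights. Pick the group whose interval contains $\xi'$. If it is a panel, let $i<l$ be its members who are not judges, and pick $i$ if $\xi''<B_i$ and $l$ otherwise.

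The blocks determine the judges and the first failing stages, and (D1) holds by construction. Suppose a buyer who is not a judge raises his type. The judge of his panel, if he has one, does not change, and neither does its first failing stage. If he is active, his share weakly rises. His group's weight weakly rises while the other weights stay fixed, so the group's interval expands. This proves (D2).

\emph{Step 4: With $K=135/8$, we have}
\begin{equation}\label{eq:BL}
B_i\le KL_i .
\end{equation}
This is trivial for singletons and when $B_i=0$. So let $i$ be an active panel member who is not the judge, and let $l$ be the other such member, active or not.

If all three members are active, put $\rho=(y_l-y_i)_+$. By the location of the thresholds, the judge's score exceeds $x_i$ by at most $21$, and $x_l-x_i\le16+\rho$. If the judge is inactive, put $\rho=(x_l-x_i)_+$. In both cases $\Sigma_i\le37+\rho$, so \eqref{eq:L} gives $L_i\ge(8-\rho)_+/135$. Since $\phi'\ge1/4$, we also have $B_i\le(1-\rho/8)_+$. This proves \eqref{eq:BL}. Applied to both $i$ and $l$, it shows that
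\begin{equation}\label{eq:int}
0<B_i<1\quad\Longrightarrow\quad0<L_i<1 .
\end{equation}

\emph{Step 5: Comparison of slopes within a panel.}
Fix a panel member $i$, treat his score as a real variable $s$, and write $\partial$ for the derivative in $s$. For fixed scores of the others, $B_i$ is nondecreasing and Lipschitz in $s$. This is clear if another member is inactive. Otherwise $i$ is the judge up to one of his thresholds, and above it his rival has a fixed positive margin. Since $\phi(y)\to-\infty$ as $y\to0$, the share $B_i$ is still zero just above that threshold.

We claim that for almost every $s$,
\begin{equation}\label{eq:slope}
\E\,\partial B_i\le K\,\E\,\partial L_i ,
\end{equation}
where the expectation is over the scores of the other two members. By Fubini's theorem, we may assume that the derivatives at $s$ exist almost surely.

Consider the last stage of $i$ whose threshold is below $s$. Shifting the stages and the scores, we may assume that it is stage $0$, so $z_0<s\le z_3$. Let $j$ own the stages $-2$ and $1$, and let $l$ own the stages $-1$ and $2$.

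If $i$'s margin is at least $4$, or if the judge is inactive, then $\partial B_i\le\frac18\one\{0<B_i<1\}$. If $s-z_0\ge4$, this bound always holds. Then \eqref{eq:int} and \eqref{eq:L} give $\partial B_i\le\frac{90}8\partial L_i\le K\partial L_i$.

So assume $y=s-z_0<4$, which implies $0<s<15$. Define three events:
\begin{align*}
X_1&=\{z_{-2}<x_j\le z_1,\ \ -5<x_l\le14\},\\
X_2&=\{5<x_j\le24,\ \ z_{-1}<x_l\le z_2\},\\
X_3&=\{x_j\le z_{-2}\text{ or }x_l\le z_{-1}\}\cap\{0<B_i<1\}.
\end{align*}
The first failing stage is $1$ exactly when $z_{-2}<x_j\le z_1$ and $x_l>z_{-1}$. In that case $\partial B_i\le1/(2y)$, and the derivative vanishes unless $\phi(y_l)<\phi(y)+1$. Since $\phi(y_l)\ge\ln(y_l/4)$ and $\phi(y)<0$, this requires $y_l=x_l-z_{-1}<\min\{ey,8\}$. By independence and \eqref{eq:sun}, this case contributes at most
\[
\frac1{2y}\cdot\frac{ey}{11}\,\Pr[X_1]\le\frac18\Pr[X_1]
\]
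to $\E\,\partial B_i$. In the same way, the case in which the first failing stage is $2$ contributes at most $\frac18\Pr[X_2]$. In every other case where $i$ is not the judge, we have $x_j\le z_{-2}$ or $x_l\le z_{-1}$. Then either the judge is inactive or $i$'s margin is at least $z_0-z_{-3}\ge4$. These cases contribute at most $\frac18\Pr[X_3]$.

It therefore suffices to prove that
\begin{equation}\label{eq:three}
\tfrac18\bigl(\one_{X_1}+\one_{X_2}+\one_{X_3}\bigr)\le K\,\partial L_i .
\end{equation}
Recall that $z_{-2}\in[-10,1]$, $z_{-1}\in[-5,6]$, $z_1\in[5,16]$ and $z_2\in[10,21]$.

On $X_1$ we have $\Sigma_i<16+14$ and $\Sigma_l<20+21$. On $X_2$ we have $\Sigma_i<24+21$ and $\Sigma_j<10+16$. So $0<L_i<1$ on both events, and also on $X_3$ by \eqref{eq:int}. Hence $K\partial L_i\ge K/90>1/8$ on each of the three events.

The events $X_2$ and $X_3$ are disjoint, so it remains to consider $X_1\cap X_2$ and $X_1\cap X_3$. On the first, $x_j>5$ and $\Sigma_j<10+9$. On the second, $x_l\le z_{-1}\le6$ and $\Sigma_j<25+16$. Together with the bounds on $X_1$, this shows that all three members have positive shares under $L$. So $K\partial L_i=\frac{135}8\cdot\frac2{135}=\frac14$. This proves \eqref{eq:three}, and hence \eqref{eq:slope}.

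\emph{Step 6: Proof of (D3) and (D4).}
Fix an agent $i$ and the scores outside his group. Let $Z$ and $\widehat Z$ be the total weights of the other groups under $G$ and under $A$. A judge's score exceeds the highest other score in his panel by at most $z_r-z_{r-1}\le16$. So $e^{-16\varepsilon}Z\le\widehat Z\le Z$. Put
\[
\gamma(u)=\frac{e^{\varepsilon u}}{e^{\varepsilon u}+Z},\qquad
\widehat\gamma(u)=\frac{e^{\varepsilon u}}{e^{\varepsilon u}+\widehat Z}.
\]
Then $\gamma\le\widehat\gamma\le e^{16\varepsilon}\gamma$. Since $\gamma'=\varepsilon\gamma(1-\gamma)$, and likewise for $\widehat\gamma$, we also have $\gamma'\le\varepsilon\gamma$ and $\widehat\gamma'\le e^{16\varepsilon}\gamma'$.

The probability $G_i$ is $L_i$ times the value of $\gamma$ at the highest score in the group. The probability $A_i$ is $B_i$ times the value of $\widehat\gamma$ at the highest score among its members who are not judges. So \eqref{eq:BL} gives $A_i\le e^{16\varepsilon}KG_i\le17G_i$. Since $G$ has reduced form $Q$, the identity \eqref{eq:slack} yields (D4).

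For (D3), again let $s$ be the score of $i$. Both $A_i$ and $G_i$ are locally Lipschitz in $s$. If $B_i>0$, then $L_i>0$ and no score in the group exceeds $s+45$. If $L_i=1$, then $s$ is the unique highest score in the group. Therefore, wherever the derivatives exist,
\begin{align*}
\partial A_i&\le e^{16\varepsilon}\bigl(e^{45\varepsilon}\gamma(s)\,\partial B_i+\gamma'(s)B_i\bigr),\\
\partial G_i&\ge\gamma(s)\,\partial L_i+\gamma'(s)\one\{L_i=1\}.
\end{align*}
By \eqref{eq:BL} and \eqref{eq:L}, we have $B_i\le\one\{L_i=1\}+90\,\partial L_i$. Take expectations over the other members of the group and use \eqref{eq:slope}, which is trivial for a singleton. For almost every $s$ we obtain
\[
\E\,\partial A_i\le e^{16\varepsilon}\bigl(e^{45\varepsilon}K+90\varepsilon\bigr)\,\E\,\partial G_i\le17\,\E\,\partial G_i ,
\]
because $K=16.875$ and $\varepsilon=10^{-5}$. Integrate over $s$ from $v_i(t_i)$ to $v_i(t_i')$, and over the scores outside the group. By \eqref{eq:ref},
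\[
Q_i^A(t_i')-Q_i^A(t_i)\le17\bigl(Q_i(t_i')-Q_i(t_i)\bigr)
\]
for all active types $t_i<t_i'$. This is (D3).
\end{proof}

\end{document}
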